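# Causal Graph Learning with Known Sources: Near-Tight Bounds on Independence Tests for Connected DAGs with Bounded Markov Blankets

Claude

*Autonomous unpublished manuscript*

## Abstract

GLIDE (Nguyen et al., 2026) estimates a sparse causal graph on $d$ variables at quadratic cost by testing variables against surrogates for the graph's sources. This paper determines, up to one logarithmic factor, how far the number of tests can be reduced when the true sources are known. We consider connected DAGs with at most $s$ sources and Markov blankets of size at most a constant $M\ge5$. We count exact pairwise conditional independence tests, with conditioning sets of any size.

Every randomized algorithm that recovers the Markov blankets needs $\Omega(d\log d+\sqrt{ds^3})$ tests in the worst case, even on polytrees. Conversely, $O(d\log d+\sqrt{ds^3}\log 2s)$ expected tests recover the blankets and the Markov equivalence class with probability at least $3/4$. If the sources are withheld, $\Omega(ds/\log^2(2d/s))$ tests are necessary, so knowing them can save a polynomial factor.

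## 1 Introduction

The usual measure of cost in constraint-based causal discovery is the number of independence tests. On graphs with small Markov blankets, almost all of this cost goes into finding the blankets, for which standard methods examine every pair of variables.

Nguyen et al. (2026) organize the search around the sources of the graph. Their method, GLIDE, finds a surrogate for the sources, finds the Markov blankets, and selects parents by checking invariance under shifts of the source distribution. Their identifiability discussion assumes that the surrogate is the true source set, and their complexity analysis treats the blanket size as small. The resulting cost is quadratic in $d$. We ask how much of that cost is necessary under these two assumptions.

A natural guess is $ds$, the number of pairs consisting of a variable and a source. For connected graphs with bounded blankets, this guess is too large. Our contributions, all for exact pairwise tests on such graphs, are as follows.

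**1.** A lower bound of $\Omega(d\log d+\sqrt{ds^3})$ tests for adaptive randomized algorithms that are told the sources. It holds on polytrees with blankets of size at most five (Section 4.2).

**2.** A randomized algorithm that matches this bound within a factor $O(\log 2s)$ on all connected DAGs with bounded blankets and known sources. In particular, the complexity is $\Theta(d\log d)$ whenever $s\le d^{1/3}$ (Sections 4.3–4.5).

**3.** A lower bound of $\Omega(ds/\log^2(2d/s))$ when the sources are withheld, obtained from the same construction.

## 2 Related Works

Earlier work falls into three groups.

First, constraint-based methods find all Markov blankets with $O(d^2)$ tests (Margaritis & Thrun, 1999; Pellet & Elisseeff, 2008). The closest result is that of Mokhtarian et al. (2021). For in-degree $k$, they learn the equivalence class with $O(d^2+dk^22^k)$ tests and prove a lower bound of $\Omega(d^2+dk2^k)$. That lower bound does not restrict the number of sources. Franquesa Monés et al. (2026) bound the number of tests in terms of the largest undirected clique of the essential graph. Schubert et al. (2026) report empirical savings from background knowledge.

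Second, the number of sources has been studied for path queries, which ask whether one vertex is an ancestor of another. Afshar & Goodrich (2022) learn bounded-degree multitrees with $s$ roots from $O(sd\log d)$ such queries. Bello & Honorio (2018) prove a deterministic quadratic lower bound for sparse connected DAGs. Path queries cannot open a collider, and opening colliders is how our algorithm gets below $ds$.

Third, several of our tools have precedents:

- Sampling vertices to hit long paths is used by Ullman & Yannakakis (1991).
- Random sets that contain one vertex and avoid several others are standard in graph reconstruction (e.g., Harviainen & Parviainen, 2025).
- Lemma 4 reweights violated constraints in the spirit of Clarkson (1995).
- Lemma 1 uses a weak form of the rule that a minimal independence reveals ancestry (Claassen & Heskes, 2011).

**Existing Limitations.** To our knowledge, the best published bound for connected DAGs with bounded blankets is $O(d^2)$ pairwise tests, whether or not the sources are given. We know of no earlier lower bound in terms of the number of known sources.

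## 3 Problem Formulation and Background

Let $G$ be a DAG on a set $V$ of $d\ge2$ variables, with source set $B$. A *sink* is a vertex without children. Every vertex counts as its own ancestor and descendant, and $\mathrm{An}(Z)$ is the set of ancestors of $Z$. The *signature* of $v$ is $S(v)=B\cap\mathrm{An}(v)$. It is nonempty, and $u\to v$ implies $S(u)\subseteq S(v)$.

The *moral graph* $H$ joins two vertices if they are adjacent in $G$ or share a child. Its neighborhoods are the Markov blankets. We write $H_Z$ for the moral graph of $G[\mathrm{An}(Z)]$. It is a subgraph of $H$ that grows with $Z$.

**Definition 1 (Graph Class).** For $1\le s\le d$, the class $\mathcal G(d,s,M)$ consists of the DAGs on $V$ with a connected skeleton, at most $s$ sources, and Markov blankets of size at most $M$.

**Definition 2 (Test).** A test $(x,y,Z)$ returns whether the distinct vertices $x,y$ are d-separated by $Z$, written $x\perp y\mid Z$. If $Z$ contains $x$ or $y$, they are first removed from it.

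This is the usual oracle for a Markov and faithful distribution without hidden variables. We use the following criterion throughout.

**Moralization Criterion** (Lauritzen et al., 1990). We have $x\not\perp y\mid Z$ if and only if $H_{Z\cup\{x,y\}}$ has an $x$–$y$ path with no interior vertex in $Z$.

It has three immediate consequences.

- **(I)** A source $b\ne v$ is marginally dependent on $v$ exactly when $b\in S(v)$. So a signature costs at most $s$ tests when $B$ is known.
- **(II)** Adding a sink to $Z$ never destroys a dependence, because a sink outside $Z\cup\{x,y\}$ is not a vertex of $H_{Z\cup\{x,y\}}$.
- **(III)** If $Z\cup\{x,y\}$ contains every sink, the test reports separation in $H$ itself. In particular, $(x,y,V)$ decides whether $xy$ is an edge of $H$.

**Invariance Tests.** For discrete variables, changing the prior of a source $b\notin Z\cup\{x\}$ changes only the weights with which $P(x\mid Z)$ mixes the conditionals $P(x\mid Z,b)$. So $P(x\mid Z)$ is invariant under all such changes exactly when $x\perp b\mid Z$. This is the one-source form of the equivalence in Appendix A.1 of Nguyen et al. (2026), whose implementation resamples one variable at a time. Our lower bounds therefore cover the yes/no outcomes of such tests, counted once per shifted source.

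**Core Idea.** The expensive task is to discover how the sources are linked through colliders. Suppose each linking collider lies $\ell$ steps below a source.

One can find the links by computing signatures of random vertices until every long path is hit, which costs about $sd/\ell$ tests. One can also test all pairs of sources under random conditioning sets, hoping to include a collider and miss the path above it. This costs about $s^2\ell$ tests.

The two costs meet at $\ell=\sqrt{d/s}$, where both equal $\sqrt{ds^3}$. We show that no strategy does asymptotically better, and that the two strategies can be combined on any graph in the class.

## 4 The Number of Tests Given the Sources

### 4.1 An Overview

In the lower bounds, $d$ exceeds an absolute constant and the implied constants are absolute. In the upper bounds, they depend only on $M$. All proofs are in Appendix A.

**Theorem 1 (Lower Bound).** *Suppose a randomized algorithm is given $B$ and outputs $H$ with probability at least $2/3$ on every polytree in $\mathcal G(d,s,5)$. On some such polytree, its expected number of tests is*
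$$\Omega\big(d\log d+\sqrt{ds^3}\big).$$

**Theorem 2 (Upper Bound).** *Fix $M$. There is a randomized algorithm that, given $B$, outputs $H$ and the Markov equivalence class of any $G\in\mathcal G(d,s,M)$ with probability at least $3/4$. Its expected number of tests is*
$$O\big(d\log d+\sqrt{ds^3}\,\log 2s\big).$$

**Theorem 3 (Withheld Sources).** *If the algorithm of Theorem 1 is not given $B$, its expected number of tests on some polytree in $\mathcal G(d,s,5)$ is $\Omega(ds/\log^2(2d/s))$.*

**A. Test Complexity.** For fixed $M\ge5$, and up to logarithmic factors, the theorems give the following values.

| Number of sources $s$ | $d^{1/3}$ | $d^{1/2}$ | $d^{2/3}$ | $d$ |
|---|---|---|---|---|
| Sources known: necessary and sufficient | $d$ | $d^{5/4}$ | $d^{3/2}$ | $d^2$ |
| Sources withheld: necessary | $d^{4/3}$ | $d^{3/2}$ | $d^{5/3}$ | $d^2$ |

**B. Identifiability.** The equivalence class determines $H$. The lower bounds therefore also apply to recovering the class or the DAG itself.

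### 4.2 Hiding the Links Between Sources

Fix integers $g$ and $\ell\le n$. Fix also a *pattern*: an oriented path with $\ell$ interior vertices, $h$ of them colliders, whose two end edges point inward.

The *visible* part of the graph is the same in every instance. It consists of sources $b_0,\dots,b_g$, a path $b_i\to a_{i,1}\to\dots\to a_{i,n}$ for each $i\in[g]$, and a directed path out of $b_0$ that pads the total number of vertices to $d$.

The remaining $gn$ vertices are *movable*. An instance places them by three independent uniform choices:

1. a bijection $\varphi$ from the movable vertices to the *slots* $[g]\times[n]$;
2. for each $i\in[g]$, independently, an ordered tuple $I_i$ of $\ell$ distinct elements of $[n]$;
3. a linear order on $[g]$, with $0$ appended, in which $\mathrm{succ}(i)$ denotes the element after $i$.

The vertices in slots $(i,j)$ with $j\in I_i$ form, in that order, the interior of a copy of the pattern from $b_i$ to $b_{\mathrm{succ}(i)}$. We call these vertices *bridge $i$*. The vertex in any other slot $(i,j)$ is a leaf child of $a_{i,j}$. Every instance is a polytree with blankets of size at most five.

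**Theorem 4.** *Let $g\ge32$ and $\max\{\ell/n,\,1/\binom{\ell}{h}\}\le\theta\le1/16$. A deterministic algorithm making at most $g^2/(2^{13}\theta)$ tests outputs the moral graph of a random instance with probability at most $1/10$.*

Theorem 1 uses a long pattern with one collider. Theorem 3 uses a short alternating pattern whose non-colliders are additional, unannounced sources.

### 4.3 Turning Dependences into Edges

For the upper bound, we may take $s=|B|$. Fix a root $r\in B$. The algorithm maintains a set $N$ of certified non-sinks and a graph $F\subseteq H$ of discovered edges. Initially $N=B$, which is valid because $G$ is connected, and $F$ has no edges.

Both objects only grow. Let $\Delta$ denote the increase in $|N|+|E(F)|$ during a procedure call. Over the whole run, these increases sum to $O(d)$.

**Lemma 1.** *Given $Z\subseteq Z'$ with $x\not\perp y\mid Z$ and $x\perp y\mid Z'$, one can find a non-sink in $Z'\setminus Z$ with $O(\log d)$ tests.*

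**Lemma 2.** *If $x\not\perp y\mid Z$, a procedure $\mathrm{Trace}(x,y,Z)$ with $O((1+\Delta)\log d)$ tests ensures that $F$ has an $x$–$y$ path whose interior lies in $N\setminus Z$.*

**Lemma 3.** *For any $Z\subseteq V$, a procedure $\mathrm{Explore}(Z)$ with $O(d+\Delta\log d)$ tests ensures the following on return.*

- *(a) Let $yx$ be an edge of $H_{Z\cup\{x\}}$. Suppose some $r$–$y$ path, possibly of length zero, avoids $Z\cup\{x\}$ and has all its edges in both $F$ and $H_{Z\cup\{x\}}$. Then $yx\in F$.*
- *(b) Every connected subgraph of $H_Z-Z$ containing $r$ lies in $F$.*
- *(c) If $Z=V$, then $F$ contains every edge of $H$ whose ends have a common neighbor in $F$.*

### 4.4 Drawing Conditioning Sets

A random conditioning set blocks long paths, and we cannot afford to find those paths first. The next lemma learns a distribution that usually preserves each of a list of dependences and still includes every sink at the full rate.

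**Lemma 4.** *Let $C\subseteq V$ and $0<q<1$, and let at most $d$ pairs with $x_i\not\perp y_i\mid C$ be given. With $O(d\log d)$ tests, one can construct a distribution over sets $Z\subseteq V\setminus B$ that has the following properties with probability at least $19/20$. Every sink $t$ lies in $Z$ with probability $q$. Conditionally on $t\in Z$:*

- *each other vertex lies in $Z$ with probability at most $q$;*
- *for each $i$, the event $x_i\perp y_i\mid C\cup Z$ has probability at most $1/8$.*

### 4.5 Recovering the Moral Graph

**Stage 1: Joining the Sources.** Call two sources *joined* if they are connected in $F[N]$. Put $L=\lceil\sqrt{d/s}\,\rceil$ and $\rho=\min\{1,\ln(40s)/L\}$.

1. Make every source a *landmark*, and make each other vertex a landmark independently with probability $\rho$. For each landmark $u$, compute $S(u)$ and choose $b(u)\in S(u)$.
2. While some landmark $u$ has unjoined sources $b,b'\in S(u)$, call $\mathrm{Trace}(b,b',\{u\})$.
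3. Apply Lemma 4 with $C=\emptyset$, $q=1/(8L)$, and the pairs $(u,b(u))$ for landmarks $u\notin B$.
4. Draw $\lceil16L\ln(20s)\rceil$ sets $Z$ independently. For each, test all pairs of sources given $Z$, and call Trace on every dependent pair that is still unjoined.

**Lemma 5.** *Stage 1 joins all sources with probability at least $17/20$.*

If it fails to do so, the algorithm stops.

**Stage 2: Choosing Hubs.** The links found in Stage 1 are next compressed into one small conditioning set.

**Definition 3 (Hubs).** A *hub set* is a set $C$ of at most $s-1$ non-sources with two properties. No hub's signature contains another's, and the graph on $B$ that makes each hub's signature a clique is connected. A vertex $v$ is *shadowed* if every directed path from a source to $v$ meets a hub before $v$.

**Lemma 6.** *Once all sources are joined, a hub set that shadows no vertex can be found with $O((d+s^2)\log d)$ expected tests.*

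**Stage 3: Completing the Graph.** Let $C$ be this hub set.

1. Call $\mathrm{Explore}(C)$ and then $\mathrm{Explore}(V)$.
2. Apply Lemma 4 with $C$, $q=1/2$, and all pairs $(y,r)$ with $y\notin C\cup\{r\}$.
3. Draw $\lceil6\ln(20d^2)\rceil$ sets $Z$ independently, and call $\mathrm{Explore}(C\cup Z)$ for each.
4. Call $\mathrm{Explore}(V)$.

**Lemma 7.** *Stage 3 ends with $F=H$ with probability at least $9/10$.*

## 5 Conclusion

For connected DAGs with bounded blankets and known sources, the number of exact pairwise tests needed is $d+\sqrt{ds^3}$, up to logarithmic factors. A quadratic count is unavoidable when a constant fraction of the variables may be sources. It can be reduced by a polynomial factor whenever $s\le d^{1-\varepsilon}$.

**Limitations.** The results count tests and do not bound samples or running time. The algorithm conditions on up to $d-2$ variables, and it is analyzed for the true sources, not for an estimated basis. The lower bounds do not cover set-valued tests at unit cost, or methods that use the numerical values of test statistics. We leave open whether the factor $\log 2s$ can be removed and whether randomization is necessary.

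## A PROOFS

### A.1 Proof of Theorem 4

*Cluster $i$* consists of $b_i$, its visible path, and, for $i\ge1$, the vertices in slots $(i,\cdot)$.

The only vertices with two parents are the bridge colliders, and they are sinks. Hence $x\not\perp y\mid Z$ exactly when $Z$ meets the interior of the unique $x$–$y$ path in precisely its colliders. Call a bridge *open* if $Z$ meets it in precisely its colliders.

Fix $\varphi$ and $Z$. Bridge $i$ is open with probability at most $1/\binom{\ell}{h}\le\theta$, as one sees by conditioning on the unordered set underlying $I_i$. It contains a given vertex with probability at most $\ell/n\le\theta$.

**A. The Record.** We accompany the algorithm with a record of facts about the instance. To *locate* a movable vertex is to record its slot. Visible vertices count as located. To *expose* cluster $i\ge1$ is to locate all its vertices and to record $I_i$ and $\mathrm{succ}(i)$. Exposing cluster $0$ does nothing and is not counted.

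The recorded successors split $\{0,\dots,g\}$ into *segments*. One segment ends in $0$. Every other segment is *free* and ends in its only unexposed cluster. Conditionally on the recorded facts alone, the rest of $\varphi$, the unrecorded tuples, and the order of the free segments are independent and uniform.

Each test $(x,y,Z)$ triggers the following moves. A move *fires* if it changes the record.

- **Move 1.** Suppose $x$ and $y$ lie in different segments, named so that the segment of $y$ comes $k\ge1$ places after that of $x$. Let $i_1,\dots,i_k$ be the last clusters of the segment of $x$ and of the next $k-1$ segments. If bridge $i_1$ is open or contains $x$, and bridges $i_2,\dots,i_k$ are open, expose $i_1,\dots,i_k$ and the cluster of $y$.
- **Move 2.** If $x$ and $y$ now lie in the same segment, locate both.
- **Move 3.** This move is made only if Move 2 fired. If a vertex just located lies on a bridge, expose its cluster. At most one cluster is exposed, since a segment has at most one unexposed cluster.

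The sequence of records determines the answer to the test. Indeed, after Move 2 the record shows whether $x$ and $y$ share a segment, since both are located if they do. If they do not, Move 1 did not fire, so their path is blocked. If they do, their path is known after Move 3, because every located movable vertex in an unexposed cluster is then a leaf.

Put $K=\lfloor g/(64\theta)\rfloor\ge8$ and $Q=g^2/(2^{13}\theta)\le gK/64$. Stop following the run when the algorithm halts, or after a test at whose end at least $g/4$ clusters are exposed or Move 2 has fired $K$ times.

The possible sequences of records form a finite rooted tree with one level per move. For a node $\nu$, let $\Omega_\nu$ be the set of all instances that agree with its current record. It contains every instance that reaches $\nu$. It may contain others, since it ignores what is learned from moves that did not fire.

At most one child of $\nu$ has the same record as $\nu$. The record of any other child $\mu$ certifies that the move fires with that outcome. So the sets $\Omega_\mu$ of these children are disjoint subsets of $\Omega_\nu$ on which the move fires.

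**B. Firing Probabilities.** The following probabilities are conditional on $\Omega_\nu$.

*Move 1.* There are $f>3g/4$ free segments. Condition also on $\varphi$, which fixes the segments of $x$ and $y$. One given segment comes exactly $k$ places after another with probability at most $1/f$. There are two possible orders, and the unrecorded tuples are independent. So the move fires with a given $k$ with probability at most
$$\frac2f\cdot2\theta\cdot\theta^{k-1}\le\frac{6\theta^k}{g}.$$
It then exposes at most $k+1$ clusters.

*Move 2.* This move cannot fire if Move 1 just did. Otherwise at most $gn/4+2K\le gn/2$ movable vertices are located, where we use $\theta\ge1/n$. If exactly one of $x,y$ is unlocated, it must fall in one particular cluster. If both are, they must fall in the same cluster. The probabilities are at most $n/(gn/2)$ and $(n-1)/(gn/2-1)$, and both are at most $2/g$.

*Move 3.* This move fires with probability at most $2\theta$, even given $\varphi$.

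**C. Summing over the Tree.** Suppose the nodes have masses $m(\nu)\ge0$, the root has mass $1$, and the children of each node $\nu$ have total mass at most $(1+\varepsilon_\nu)m(\nu)$. If the $\varepsilon_\nu$ sum to at most $\Lambda$ along every branch, then
$$\sum_{\text{leaves }\nu}m(\nu)\le e^\Lambda. \tag{1}$$
To see this, multiply each mass by $\exp(-\sum\varepsilon)$, summing over the proper ancestors of the node. The children of any node then weigh no more in total than the node itself.

First take $m(\nu)=2^{\alpha(\nu)}\Pr(\Omega_\nu)$, where $\alpha$ counts the firings of Move 2. For the three moves we may take $\varepsilon=1/g$, $4/g$ and $2\theta$. Move 3 is made at most $K$ times, so the sum along a branch is at most $5Q/g+2\theta K\le K/4$. By (1), Move 2 fires $K$ times with probability at most $2^{-K}e^{K/4}<0.03$.

Next fix $\varphi$, and keep only the nodes reached by instances with this $\varphi$. Take $m(\nu)=2^{\beta(\nu)}\Pr(\Omega_\nu\mid\varphi)$, where $\beta$ counts the exposed clusters. Move 2 now has a single outcome, so its $\varepsilon$ is $0$. For Move 3 take $\varepsilon=4\theta$. For Move 1 take
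$$\varepsilon=\sum_{k\ge1}2^{k+1}\frac{6\theta^k}{g}\le\frac{28\theta}{g}.$$
The sum along a branch is at most $28\theta Q/g+4\theta K\le0.066g$.

Consider a leaf $\nu$ with $\alpha(\nu)<K$. We claim that, given $\varphi$, the probability of reaching $\nu$ and eventually answering correctly is at most $2^{-g/4}m(\nu)$. This is immediate if $\beta(\nu)\ge g/4$.

Otherwise the algorithm has halted at $\nu$. The moral graph determines the order of the clusters: $b_i$ and $b_j$ are consecutive exactly when some path of $H$ joins them without meeting another of $b_0,\dots,b_g$, and $b_0$ is last. So the output fits at most one of the $f!\ge2^{g/4}$ orders of the free segments, which proves the claim.

By (1), these leaves contribute at most $2^{-g/4}e^{0.066g}<0.04$, for every $\varphi$. The total success probability is therefore below $0.07$. ∎

### A.2 Proofs of Theorems 1 and 3

Suppose an algorithm succeeds with probability at least $2/3$ using at most $Q/2$ expected tests on each instance. Truncated at $Q$ tests, it still succeeds with probability at least $1/6$. For any distribution of instances, fixing its coins gives a deterministic algorithm with the same guarantee.

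There are $(d-1)!$ directed paths through $V$ from a given source, and their moral graphs are distinct. Hence $2^Q\ge(d-1)!/6$, which gives $\Omega(d\log d)$. In the same way, Theorem 4 gives $\Omega(g^2/\theta)$ whenever it applies.

**Theorem 1.** Put $g=\min\{s-1,\lfloor d/800\rfloor\}$. If $g<32$, then $s=O(1)$ and the counting bound suffices. Otherwise put
$$\ell=\lfloor\sqrt{d/(3g)}\rfloor\ge16,\qquad n=\ell^2,\qquad\theta=1/\ell,$$
and use the pattern $b_i\to u_1\to\dots\to u_\ell\leftarrow b_{\mathrm{succ}(i)}$.

Before padding there are $1+g+2gn\le d$ vertices. The sources are $b_0,\dots,b_g$ in every instance, so announcing them reveals nothing. Since $g=\Theta(s)$, the bound is $\Omega(g^2\ell)=\Omega(\sqrt{ds^3})$.

**Theorem 3.** For $s=1$ the counting bound suffices. Otherwise put
$$s'=\min\{s-1,\lfloor d/200\rfloor\},\qquad h=\lceil\log_2(d/s')\rceil+1,\qquad g=\lfloor s'/h\rfloor.$$
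Then $s'=\Theta(s)$ and $h=\Theta(\log(2d/s))$. If $g<32$, the claimed bound is $O(d)$ and again follows by counting.

If $g\ge32$, put $n=\lfloor d/(3g)\rfloor$. Use the alternating pattern with $\ell=2h-1$ and colliders in the odd positions. There are at most $d$ vertices before padding, and $1+gh\le s$ sources.

We have $\ell/n\le8s'/d$ and $\binom{2h-1}{h}\ge2^{h-1}\ge d/s'$. So $\theta=8s'/d\le1/25$ is admissible, and $g^2/\theta=\Omega(ds/h^2)$. ∎

### A.3 Proofs of Lemmas 1–3

**Lemma 1.** Take a chain of sets from $Z$ to $Z'$ that adds one vertex at a time. Bisect it, keeping a dependent lower end and an independent upper end. This finds a vertex whose addition destroys a dependence. By (II), it is not a sink. ∎

**Lemma 2.** While $x\perp y\mid Z\cup(V\setminus N)$, use Lemma 1 to add a new vertex to $N$. When this loop ends, $H$ has an $x$–$y$ path with interior in $U=N\setminus(Z\cup\{x,y\})$.

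Call the components of $F[U]$, together with $\{x\}$ and $\{y\}$, *blocks*. Let $A,A'$ be blocks, and let $\mathcal A$ be a list of other components of $F[U]$. Say that $\mathcal A$ *connects* $A$ and $A'$ if they are connected in the subgraph of $H$ induced by $A$, $A'$ and the members of $\mathcal A$.

One test decides this. Choose one endpoint in $A$ and one in $A'$, and condition on everything outside these blocks. All other unconditioned vertices are non-sinks, so (III) applies.

For a connecting list $\mathcal A$, define $\mathrm{Join}(A,A',\mathcal A)$ as follows.

- If the empty list connects $A$ and $A'$, order each block so that its prefixes are connected in $F$. Using the same kind of test, find by bisection the shortest prefix of $A$ adjacent to $A'$, and let $u$ be its last vertex. Then find the shortest prefix of $A'$ adjacent to $u$. This identifies an edge between the blocks, which is added to $F$.
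- Otherwise, find by bisection the shortest connecting prefix $A_1,\dots,A_j$ of $\mathcal A$. Put $\mathcal A'=(A_1,\dots,A_{j-1})$, and call $\mathrm{Join}(A,A_j,\mathcal A')$ and $\mathrm{Join}(A_j,A',\mathcal A')$.

Both recursive calls are valid, since every path of blocks from $A$ to $A'$ through the prefix uses $A_j$. By induction, each produces a simple path of blocks. The two paths share only $A_j$, as otherwise $\mathcal A'$ would connect $A$ and $A'$.

Call Join on $\{x\}$, $\{y\}$ and all components of $F[U]$. If the resulting path of blocks has $k$ edges, there are $2k-1$ calls, each using $O(\log d)$ tests. All of these edges except possibly the first and last join distinct components of $F[U]$, so they are new. Hence $k\le\Delta+2$. ∎

**Lemma 3.** Write $F(x)$ for the neighbors of $x$ in $F$. An *anchor* of $x$ is a vertex outside $F(x)\cup\{x\}$ that either equals $r$ or is adjacent in $F$ to a member of $F(x)$.

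While some vertex $x$ has an anchor $a$ with $x\not\perp a\mid Z\cup F(x)$, the procedure calls $\mathrm{Trace}(x,a,Z\cup F(x))$. Each call adds a new edge at $x$.

A vertex has at most $M^2+1$ anchors. It needs to be examined again only when it or one of its neighbors gains an edge. This gives the stated cost.

For (a), let the path be $r=v_0,\dots,v_k=y$, and suppose $y\notin F(x)$ on return. Take the least $i$ such that $v_i,\dots,v_k\notin F(x)$. Then $v_i$ is an anchor of $x$. The path $v_i,\dots,v_k,x$ shows that $x\not\perp v_i\mid Z\cup F(x)$, contradicting termination.

For (b), suppose some edge of the subgraph is missing from $F$. Choose a missing edge $yx$ with $y$ as close to $r$ in the subgraph as possible. A shortest $r$–$y$ path lies in $F$ and avoids $x$, contradicting (a).

Part (c) follows from (III) and the definition of anchors. ∎

### A.4 Proof of Lemma 4

Start with weights $w_i=1$, and run $R=\lceil32d\ln(20d^2)\rceil$ rounds. Let $N_\tau$ be the set $N$ at the start of round $\tau$. The round proceeds as follows.

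1. Choose pair $i$ with probability $w_i/(2d)$. With the remaining probability, do nothing in this round.
2. Draw $Z$ by including each vertex of $V\setminus N_\tau$ independently with probability $q$.
3. If $x_i\perp y_i\mid C\cup Z$, add a vertex of $Z$ to $N$ by Lemma 1, and increase $w_i$ by one.

There are at most $d-1$ increases in total. So $w_i\le d$ and $\sum_iw_i\le2d$, the sampling is well defined, and the cost is $O(d\log d)$.

Let $p_{i,\tau}$ be the probability, given the past, that a set drawn as in round $\tau$ makes pair $i$ independent. If $w$ and $w'$ are its weights before and after the round, then
$$\mathbb E\Big[\frac1{w'}\,\Big|\,\text{past}\Big]=\frac1w-\frac{w\,p_{i,\tau}}{2d}\cdot\frac1{w(w+1)}\le\frac1w\,e^{-p_{i,\tau}/(4d)}.$$
Thus $w_i^{-1}\exp\big(\sum_\tau p_{i,\tau}/(4d)\big)$, with the sum over completed rounds, is a supermartingale starting at $1$.

Since $w_i\le d$, Markov's inequality gives
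$$\Pr\Big(\sum_{\tau\le R}p_{i,\tau}>4d\ln(20d^2)\Big)\le\frac1{20d}.$$
So with probability at least $19/20$, every pair satisfies $R^{-1}\sum_\tau p_{i,\tau}\le1/8$.

The output distribution chooses $\tau$ uniformly and draws $Z$ as in round $\tau$. A sink $t$ belongs to no $N_\tau$. It therefore lies in $Z$ with probability $q$, independently of $Z\setminus\{t\}$, which gives the first conditional bound. By this independence and (II), conditioning on $t\in Z$ cannot increase the probability that a pair is independent. This gives the second. ∎

### A.5 Proof of Lemma 5

The calls in step 2 are valid. Directed paths from $b$ and $b'$ reach parents of $u$, and these parents are equal or adjacent in $H_{\{u\}}$.

Call two sources *related* if they have a common descendant. Signatures of adjacent vertices intersect and $G$ is connected, so this relation defines a connected graph on $B$. Fix a spanning tree of it. For each tree edge $bb'$, fix a common descendant $c$, directed paths from $b$ and $b'$ to $c$, and a sink $t$ descending from $c$.

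On each path, the *stretch* runs from the last landmark strictly before $c$ to the vertex preceding $c$. A stretch has more than $L$ vertices with probability at most $(1-\rho)^L\le1/(40s)$. So with probability at least $9/10$, all stretches have at most $L$ vertices and the construction of Lemma 4 succeeds. Assume this.

Consider a tree edge $bb'$, and let its stretches start at $u$ and $u'$. Call $Z$ *good* if:

- $t\in Z$, and $Z$ misses both stretches;
- $b(u)\not\perp u\mid Z$, unless $u$ is a source;
- $b(u')\not\perp u'\mid Z$, unless $u'$ is a source.

By Lemma 4, a draw is good with probability at least $q(1-2Lq-2/8)=q/2$.

If $Z$ is good, then $c$ and all its ancestors lie in $\mathrm{An}(Z)$. So $H_Z-Z$ contains a walk from $b(u)$ to $u$, down the first stretch, across to the other parent of $c$, up the second stretch, and from $u'$ to $b(u')$.

Hence $b(u)$ and $b(u')$ are equal or dependent given $Z$, and they are joined after step 4. Step 2 has already joined $b$ to $b(u)$ and $b'$ to $b(u')$.

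The probability that no draw is good for this tree edge is at most $1/(20s)$. A union bound over the tree edges completes the proof. ∎

### A.6 Proof of Lemma 6

**A. A First Hub Set.** Let $T$ be the vertex set of the component of $F[N]$ containing $B$, and call $\mathrm{Explore}(V\setminus T)$. All sinks lie outside $T$, so $H_{V\setminus T}=H$. By Lemma 3(b) and then (a), $F$ now contains every edge of $H$ with an end in $T$.

Start with $C=\emptyset$. Call the components of the graph on $B$ in Definition 3 *classes*. Call a vertex *mixed* if its signature meets two classes.

While there are several classes, take a path in $F[T]$ between sources of different classes, and bisect it by computing signatures. This finds either a mixed vertex or consecutive vertices $x,y$ whose signatures lie in different classes. In the second case, $x$ and $y$ are not adjacent in $G$, so they share a child. That child is mixed, and we find a mixed vertex by checking the at most $M$ members of $F(x)$. Add the mixed vertex to $C$.

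There are at most $s-1$ additions, each costing $O(s\log d)$ tests. Finally, delete hubs one at a time while one signature is contained in another. The result is a hub set.

**B. Recognizing Shadowed Vertices.** Let $C$ be any hub set. No hub is a proper ancestor of another, since their signatures are incomparable. So a directed path from a source to a vertex of $\mathrm{An}(C)$ meets no hub before its end. In particular, no hub is shadowed.

Put $J=H_{C\cup\{r\}}-C$. Every vertex of $J$ is connected in $J$ to a source. Two sources in the signature of a hub are connected through that hub's parents. Hence $J$ is connected and contains $B$.

We claim that, for $v\notin C\cup\{r\}$,
$$v\text{ is shadowed}\iff v\perp r\mid C. \tag{2}$$
If $v$ is not shadowed, a hub-free directed path from a source to $v$, together with $J$, shows dependence.

Suppose $v$ is shadowed. Let $u\to w$ be an edge within $\mathrm{An}(C\cup\{v,r\})$ with $u$ shadowed. Since $u$ is a proper descendant of a hub, none of its descendants is a hub. So $w$ has a hub-free directed path to $v$. It follows that $w$ is shadowed, since otherwise $v$ would not be.

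Moreover, every parent of a shadowed vertex is shadowed or is a hub. Therefore every neighbor of a shadowed vertex in $H_{C\cup\{v,r\}}$ is shadowed or is a hub. As $r$ is neither, (2) follows.

**C. Removing the Shadow.** Scan $V$ in uniformly random order, using (2) to recognize shadowed vertices. When $v$ is shadowed, compute $S(v)$, delete every hub whose signature is contained in $S(v)$, and add $v$ to $C$.

The result is again a hub set. Some hub $c$ is an ancestor of $v$ and is deleted, so the size does not grow. A surviving signature cannot contain $S(v)$, because it would then contain $S(c)$. The graph on $B$ stays connected.

A path witnessing that a vertex is unshadowed consists of unshadowed vertices, so it avoids $v$ and remains a witness. The shadowed set therefore only shrinks, and it loses $v$. Thus no scanned vertex is shadowed, and the next replacement is uniform among the currently shadowed vertices.

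Suppose there are $m$ of them. For each shadowed $u$, fix a directed path from a source to $u$. It contains exactly one hub $c(u)$. Let $m_c$ be the number of $u$ with $c(u)=c$.

A replacement at $v$ frees $u$ whenever $c(u)=c(v)$ and $v$ is not a proper ancestor of $u$. At least half of the ordered pairs with $c(u)=c(v)$ qualify. So the expected number of vertices freed is at least
$$\frac1m\sum_c\frac{m_c^2}{2}\ge\frac m{2s}.$$

After $\lceil2s\ln d\rceil$ replacements, the expected number of shadowed vertices is therefore at most one. Each further replacement frees at least one vertex. The scan thus uses $d+O(s^2\log d)$ expected tests. ∎

### A.7 Proof of Lemma 7

**A. Edges Leaving Non-Hubs.** After $\mathrm{Explore}(C)$, Lemma 3(b) shows that all edges of the graph $J$ from Appendix A.6 lie in $F$. We show that every edge $y\to x$ with $y\notin C$ also lies in $F$, by induction on $x$ in topological order.

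If $x\in J$, the edge belongs to $J$. Otherwise take a hub-free directed path from a source to $y$, which exists because $y$ is not shadowed. Its edges lie in $F$ by induction. Prepend a path in $J$ from $r$ to that source. The resulting walk lies in $H_{C\cup\{x\}}$ and avoids $C\cup\{x\}$, so Lemma 3(a) gives $yx\in F$.

Any two non-hubs that share a child now have a common neighbor in $F$. By Lemma 3(c), step 1 ends with $H-C\subseteq F$.

**B. Edges Leaving Hubs.** By (2), the pairs in step 2 satisfy the hypothesis of Lemma 4. Assume that its construction succeeds.

Let $c\to x$ be an edge with $c\in C$. The vertex $x$ is not shadowed, so it has a parent $y\notin C$. Fix a sink $t$ descending from $x$. With probability at least
$$\tfrac12\big(1-\tfrac12-\tfrac18\big)=\tfrac3{16},$$
a draw satisfies $t\in Z$, $y\notin Z$, and either $y=r$ or $y\not\perp r\mid C\cup Z$.

For such a draw, $x,y,r\in\mathrm{An}(C\cup Z)$. So $H_{C\cup Z}$ contains the edge $yc$ and an $r$–$y$ path avoiding $C\cup Z$. This path lies in $H-C\subseteq F$. By Lemma 3(a), $yc\in F$ after $\mathrm{Explore}(C\cup Z)$.

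The probability that all draws fail for a given edge $c\to x$ is at most $1/(20d^2)$. Allowing also for the failure of Lemma 4, all these edges are handled with probability at least $9/10$.

The ends $c$ and $x$ of each such edge then share the neighbor $y$ in $F$. By Lemma 3(c), the final $F$ contains every edge of $G$. Applying the same property once more, it contains every edge of $H$. ∎

### A.8 Proof of Theorem 2

By Lemmas 5–7, the algorithm finds $H$ with probability at least $1-3/20-1/10=3/4$.

The terms $\Delta\log d$ sum to $O(d\log d)$. The same bound covers the at most $s-1$ calls to Trace in Stage 1, the $O(\log d)$ calls to Explore, and the two uses of Lemma 4.

The signatures and source-pair tests in Stage 1 cost, in expectation,
$$O\big(\rho ds+s^2L\log 2s\big)=O\big(\sqrt{ds^3}\log 2s\big).$$
The remaining term from Lemma 6 satisfies
$$s^2\log d=s^2\log s+s^2\log(d/s)=O\big(\sqrt{ds^3}\log 2s\big).$$

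Finally, Mokhtarian et al. (2021) prove that, given all Markov blankets of a DAG with maximum in-degree $k$, their algorithm MARVEL finds its Markov equivalence class with $O(dk^22^k)$ pairwise tests. Here $k\le M$. Running MARVEL on $F$ with the budget for $k=M$ adds $O(d)$ tests, and it returns the correct class whenever $F=H$. ∎
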